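\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Fee mechanism for several resources]{Transaction Fee Mechanism for Large Blocks\\ with Several Resources and Split Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study transaction fee mechanisms when a block has several resources, transactions differ in size, and users can split their bids. We assume the strict $\gamma$-utility, unbounded values, and a fixed finite set of verifiable transaction types with capacity region $P$. We ask what fraction of the optimal block value can be guaranteed by a mechanism that is exactly incentive compatible for users, for the miner, and for coalitions of the miner with $c$ users. We find the limit as the block size $B$ grows relative to the largest transaction, in two regimes. If $c=o(B)$, the limit is $1$. If $c$ transactions of the largest size can fill any block, the limit is exactly $\frac{\gamma}{1+\gamma}\sigma(P)$, where $\sigma(P)$ measures how well $P$ is approximated by a region with a submodular support function. With $d$ resources, the worst value of $\sigma(P)$ has order $(\log d)/d$. Thus, in the worst case, a fee market that resists all miner-user coalitions gains only a logarithmic factor over one that merges its resources into a single gas.
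\end{abstract}

\maketitle

\textit{Key words}: Blockchain, transaction fee mechanism, combinatorial auction, side contract, bid splitting, submodularity, proof of stake.

\section{Introduction}

A blockchain sells the space in its blocks by an auction, whose rules are called the \emph{transaction fee mechanism} (TFM). Both sides of this auction can cheat.
\begin{itemize}[itemsep=3pt]
\item A user can misstate a value, add fake transactions, or cut one transaction into several.
\item The miner, who assembles the block, can drop bids, add fake ones, and make side contracts with users.
\end{itemize}
Following Roughgarden \cite{Rou21} and Chung and Shi \cite{CS23}, a TFM should make honesty optimal for each user (\emph{user incentive compatibility}, UIC), for the miner (\emph{miner incentive compatibility}, MIC), and for the miner together with any $c$ users (\emph{side contract proofness}, $c$-SCP).

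Chung and Shi proved that with finite blocks only the trivial mechanism has these properties; see \cite{CRS24,GY24,SCW23} for related barriers and relaxations. They recovered a positive result under the \emph{strict $\gamma$-utility}, which charges an unconfirmed overbid a fraction $\gamma$ of its excess. Tang and Yao \cite{TY23} carried their burning second-price auction to proof of stake (PoS). They showed that a miner with any persistent advantage in fees captures, in the long run, the whole growth of the stake. This is a strong reason to require exact incentive compatibility.

The auctions in \cite{CS23,TY23} treat a block as $B$ identical slots, and confirm at most a fraction $\gamma/c$ of them. Actual transactions consume different amounts of computation, data and storage. Tang and Yao close by asking about the splitting of bids, and about the combinatorial auction to which it leads. A separate literature prices several resources \cite{ADM24,DE23} and measures the capacity lost by merging $d$ resources into one gas, which can be a factor of $d$ \cite{LN25}. It does not impose the three properties above. Attacks by fake transactions under parallel execution are studied in \cite{WY26}.

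Our aim is to find how much of the value of a multi-resource block survives the three requirements. We fix finitely many verifiable transaction types and a convex region $P$ of feasible loads. Transactions have size at most $1/B$, and values are unbounded. The \emph{efficiency} of a TFM is the worst-case ratio of the value it confirms to the value of the best block. Under the strict $\gamma$-utility, with $P$ fixed and $B\to\infty$, we prove the following.
\begin{itemize}[itemsep=3pt]
\item \emph{Large coalitions} (Theorems \ref{thm:barrier} and \ref{thm:main}). If $c$ is at least the number of full-size transactions that a block can hold, the optimal efficiency tends to
\[
\frac{\gamma}{1+\gamma}\,\sigma(P).
\]
Here $\sigma(P)$ is the supremum of all $\alpha$ such that $\alpha P\subset Q\subset P$ for a region $Q$ with a submodular support function. The upper bound covers all randomized mechanisms, and the matching mechanism burns nothing.
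\item \emph{Small coalitions} (Theorem \ref{thm:small}). If $c=o(B)$, the optimal efficiency tends to $1$ for every $P$. This mechanism burns fees.
\item \emph{Many resources} (Theorem \ref{thm:d}). Over all regions defined by $d$ resources, the infimum of $\sigma(P)$ has order $(\log d)/d$. A single gas already gives $\sigma(P)\ge 1/d$.
\end{itemize}
In both constructions the incentive properties hold exactly, and they cover bid splitting.

Several ingredients come from earlier work. Submodularity in the set of bidders is known to put the Vickrey outcome in the core \cite{AM02} and to deter false-name bids \cite{YSM04}. Core-selecting auctions can only produce Vickrey outcomes in equilibrium \cite{GL16}. These results concern efficient allocations and the usual utility, whereas our upper bound allows inefficiency, burning and the overbidding penalty. An efficiency bound of order $1/m$ for a class of deterministic false-name-proof auctions of $m$ items appears in \cite{IC10}. Our mechanisms charge Vickrey payments on a distributional range, as in \cite{DD09}. Submodular norms are studied in \cite{PRS23}, and gaps to submodularity in \cite{BB23}. The use of symmetry in our hard instance follows the cost-sharing bounds of \cite{IMM08}.

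Section \ref{sc2} sets up the model and relates it to the miner's long-run utility. Section \ref{sc3} proves the upper bound. Sections \ref{sc4} and \ref{sc5} construct the two mechanisms. Section \ref{sc6} treats $d$ resources, and Section \ref{sc7} lists open questions.

\section{Transaction fee mechanism, strategy and efficiency}\label{sc2}

There are $n$ transaction types. A \emph{capacity region} is a compact convex set $P\subset\R_+^n$ with nonempty interior, such that $0\le y'\le y\in P$ implies $y'\in P$. The main example has $d$ resources of unit capacity, with one unit of type $t$ consuming $A_t\in\R_+^d\setminus\{0\}$:
\begin{equation}\label{eq:P}
P=\Big\{y\in\R_+^n:\ \sum_t y_tA_t\le\one\Big\}.
\end{equation}
For $w\in\R_+^n$, write
\[
h_P(w)=\max_{y\in P}w\cdot y,\qquad \ell_0=\max\{z:z\one\in P\},\qquad \ell_1=h_P(\one).
\]

Let $B$ be the block size and $\eps=1/B$. A \emph{bid} $i$ consists of a type $t_i$, a size $s_i\in(0,\eps]$ and a price per unit $b_i\ge0$. The \emph{load} of a finite list of bids is the vector of total sizes by type. A \emph{block} is a finite list with load in $P$. Unconfirmed bids count toward the load. A block holds at most $\ell_1B$ bids of full size $\eps$. For a set $S$ of bids, $b_S$ is the price vector with the entries outside $S$ set to zero, and $b_{-S}=b-b_S$.

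A TFM has four rules, all possibly randomized. The miner runs the inclusion rule, which picks a block from the submitted bids. The chain runs the confirmation, payment and revenue rules. These three see the ordered list of types, sizes and prices in the block, but not who owns the bids. A confirmed bid pays between $0$ and $s_ib_i$, and an unconfirmed bid pays nothing. The miner receives between zero and the total payment, and the rest is burnt.

\subsection{Deviations and utilities}

A user has one transaction, of type $t$, size $s\le\eps$ and value $v\ge0$ per unit. The honest bid is $(t,s,v)$. We allow three kinds of deviation, each made after seeing the other bids.
\begin{itemize}[itemsep=3pt]
\item \emph{Splitting and misreporting.} A user submits finitely many pieces of type $t$, with total size at most $s$, at any prices. Each piece has value $v$ per unit.
\item \emph{Fake bids.} Anyone adds finitely many bids of any types, sizes and prices. These have value $0$.
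\item \emph{Strategic inclusion.} The miner forms any block from the available bids.
\end{itemize}
A real transaction cannot change its type, be padded, or be merged with that of another user.

\begin{definition}\label{def:ic}
Fix $\gamma\in(0,1]$. A bid with value $v_i$ and payment $p_i$ gives its owner $s_iv_i-p_i$ if it is confirmed, and $-\gamma s_i(b_i-v_i)^+$ otherwise. A participant's utility is the expected sum of these amounts, plus the expected revenue in the case of the miner. A TFM is
\begin{itemize}[itemsep=3pt]
\item UIC if honesty maximizes a user's utility when the miner is honest;
\item MIC if honesty maximizes the miner's utility;
\item $c$-SCP if honesty maximizes the sum of the utilities of the miner and any set of at most $c$ users, where $1\le c\le\infty$.
\end{itemize}
Each property must hold for every list of other bids.
\end{definition}

Let $\OPT$ be the largest value $\sum s_iv_i$ of a block formed from a given list of honest bids. A TFM has \emph{efficiency} at least $\rho$ if, on every such list, the expected value of the confirmed bids is at least $\rho\,\OPT$. Burnt fees are not subtracted. Let $\rho_c(P,B)$ be the supremum of the efficiency over all TFMs that are UIC, MIC and $c$-SCP.

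\subsection{Long-run utility of the miner}

Suppose that a PoS miner with initial share $\pi_0\in(0,1)$ stakes a constant return $p$ and a reward $R$ each time it is selected, while the other miners stake $p_h+R$. By \cite[Theorem 2.2]{TY23}, its expected stake grows at the rate
\[
\mathcal U_m(p)=0\ \ (p<p_h),\qquad \mathcal U_m(p_h)=\pi_0(p_h+R),\qquad \mathcal U_m(p)=p+R\ \ (p>p_h).
\]
In this stationary model, take $p$ to be net of side payments, and require that no colluding user be worse off than under honest play. A deviation that changes the joint utility by $g$ then yields a best net return of $p_h+g$. So MIC and $c$-SCP hold exactly when no such deviation raises $\mathcal U_m$.

The criterion of \cite{TY23} is different. It adds $\mathcal U_m$ of the gross return to the users' utilities, which leads to their tick size. Definition \ref{def:ic} uses the joint utility of \cite{CS23}, and we make no claim about the other criterion.

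\subsection{Submodular regions}

A function $F$ on $\R_+^n$ is \emph{submodular} if $F(w\vee w')+F(w\wedge w')\le F(w)+F(w')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

\begin{definition}
A capacity region $Q$ is submodular if $h_Q$ is. Set
\[
\sigma(P)=\sup\{\alpha:\ \alpha P\subset Q\subset P\text{ for a submodular capacity region }Q\}.
\]
\end{definition}

Boxes are submodular, so $\sigma(P)>0$. By convex duality, $\sigma(P)$ is also the supremum of all $\alpha>0$ such that
\begin{equation}\label{eq:sandwich}
\alpha h_P\le F\le h_P
\end{equation}
for some nondecreasing, convex, positively homogeneous and submodular $F$. Indeed, such an $F$ is the support function of $\{y\ge0: w\cdot y\le F(w)\text{ for all }w\ge0\}$. The functions $\max_t z_tw_t$ with $z\ge0$, and their mixtures, have all four properties. In particular, $\sigma(P)=1$ for one resource.

Two resources already cause a loss. Let types $1$ and $2$ use one resource each, and let type $3$ use both, so that $h_P(w)=\max(w_1+w_2,w_3)$. Submodularity at $(1,0,1)$ and $(0,1,1)$ gives $3\alpha\le2$. The function $\frac13[(w_1\vee w_3)+(w_2\vee w_3)+w_1+w_2]$ attains this bound, so $\sigma(P)=2/3$.

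\section{Barrier for large coalitions}\label{sc3}

\begin{theorem}\label{thm:barrier}
If $B>1/\ell_0$ and $c\ge\ell_1B$, then
\[
\Big(1-\frac1{\ell_0B}\Big)\rho_c(P,B)\le\frac{\gamma}{1+\gamma}\,\sigma(P).
\]
\end{theorem}

The proof uses only bids of full size, so the bound holds even if splitting is impossible. Because of the overbidding penalty, UIC alone does not determine the payments. The idea is to scale all values up. In the limit nothing is burnt, the payments become Vickrey payments, and the total utility becomes submodular.

Fix a TFM with the three properties and efficiency $\rho>0$. Let $\bar k=\lfloor\ell_1B\rfloor$, and take $2\bar k$ users of each type, all of size $\eps$. When they have values $b$ and all are honest, let $x_i(b)$ be $\eps$ times the probability that $i$ is confirmed. Let $U_i(b)\ge0$ be the utility of $i$, let $\mu(b)$ be the expected revenue, and set $W=\mu+\sum_iU_i$.

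Deviations that use only full-size bids are unprofitable for coalitions of any size. To see this, condition on the block that the miner forms. At most $\bar k$ members have a bid in it, and $c$-SCP or MIC applies to them and the miner. The other members get at most zero, which is at most their honest utility.

\begin{lemma}[Basic inequalities]
The function $W$ is nondecreasing and Lipschitz. For all $b\le b'$ and every set $S$ of users,
\begin{gather}
W(b)\le x(b)\cdot b,\qquad W(b')\ge W(b)+x(b)\cdot(b'-b),\label{eq:B1}\\
\sum_{i\in S}U_i(b)\le W(b)-W(b_{-S}).\label{eq:B2}
\end{gather}
If $b'=b+he_i$ with $h\ge0$, then
\begin{gather}
U_i(b')-U_i(b)\ge hx_i(b),\label{eq:B3}\\
\mu(b')-\mu(b)\le h\big[x_i(b')-x_i(b)+\gamma(\eps-x_i(b'))\big].\label{eq:B4}
\end{gather}
\end{lemma}

\begin{proof}
The first part of \eqref{eq:B1} says that revenue is at most payment. The second holds because the coalition of everyone, with values $b'$, can act as if the values were $b$. The reverse imitation gives $W(b)\ge W(b')-\eps\|b'-b\|_1$. So $W$ is nondecreasing and Lipschitz.

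For \eqref{eq:B2}, the miner and the users outside $S$ replace the bids of $S$ by fake bids of price zero. This earns them $W(b_{-S})$.

Inequality \eqref{eq:B3} is UIC for a user of value $b_i'$ who bids $b_i$. Finally, $1$-SCP for a user of value $b_i$ who bids $b_i'$ gives
\[
\mu(b)+U_i(b)\ge\mu(b')+U_i(b')-hx_i(b')-\gamma h(\eps-x_i(b')).
\]
Together with \eqref{eq:B3}, this is \eqref{eq:B4}.
\end{proof}

\begin{lemma}[Scaling limit]\label{lem:limit}
The limit $\Wb(b)=\lim_{r\to\infty}W(rb)/r$ exists. It is nondecreasing, convex and positively homogeneous, and $\Wb\ge\rho\,\OPT$. For each $b$, the set function $S\mapsto\Wb(b_S)$ is submodular, and
\begin{equation}\label{eq:rev}
\limsup_{r\to\infty}\frac{\mu(rb)}r\le\gamma\big(\eps\|b\|_1-\Wb(b)\big).
\end{equation}
\end{lemma}

\begin{proof}
Step 1. By \eqref{eq:B1}, $W(rb)\ge rW(b)$ for $r\ge1$. So $W(rb)/r$ is nondecreasing in $r$, and it is at most $\eps\|b\|_1$. Its limit is nondecreasing, Lipschitz and positively homogeneous.

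Let $\bar x$ be any limit point of $x(rb)$ as $r\to\infty$. By \eqref{eq:B1}, $\Wb(b)\le\bar x\cdot b$, and $\Wb(b+mw)\ge\Wb(b)+m\bar x\cdot w$ for $w\ge0$ and $m>0$. Divide by $m$ and let $m\to\infty$. We obtain
\begin{equation}\label{eq:subgrad}
\bar x\cdot w\le\Wb(w)\quad\text{for all }w\ge0,\qquad \bar x\cdot b=\Wb(b).
\end{equation}
Thus $\Wb$ is a supremum of linear functions, and so is convex. Also $\Wb(b)=\bar x\cdot b\ge\rho\,\OPT(b)$.

Step 2. Fix $i$ and an integer $m\ge1$. Put $h=b_i/m$, $b^j=b_{-i}+jhe_i$ and $\Sigma_r=h\sum_{j=1}^mx_i(rb^j)$. Applying \eqref{eq:subgrad} at $b^j$ with $w=b^{j-1}$ gives
\[
\liminf_{r\to\infty}\Sigma_r\ge\Wb(b)-\Wb(b_{-i}).
\]
Summing \eqref{eq:B3} and \eqref{eq:B4} along $rb^0,\dots,rb^m$ gives
\[
\frac{U_i(rb)}r\ge\Sigma_r-h\eps,\qquad
\frac{\mu(rb)-\mu(rb_{-i})}r\le h\eps+\gamma(\eps b_i-\Sigma_r).
\]
Let $r\to\infty$ and then $m\to\infty$. The first inequality gives $\liminf U_i(rb)/r\ge\Wb(b)-\Wb(b_{-i})$. With \eqref{eq:B2} for $S=\{i,j\}$, this yields
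\[
\Wb(b)+\Wb(b_{-\{i,j\}})\le\Wb(b_{-i})+\Wb(b_{-j}).
\]
As $b$ is arbitrary, submodularity follows. The second inequality gives \eqref{eq:rev}, by setting the coordinates to zero one at a time and using $\mu(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
For $w\in\R_+^n$, let $\hat w$ give value $w_t$ to every user of type $t$, and set $F(w)=\Wb(\hat w)$. Then $F$ is nondecreasing, convex and positively homogeneous. We use the following fact:
\begin{equation}\label{eq:sat}
\text{if $b\le\hat w$, and $\bar k$ users of each type $t$ have $b_i=w_t$, then $W(b)=W(\hat w)$.}
\end{equation}
Indeed, $W$ is nondecreasing, and at $b$ the coalition of everyone can reproduce any block used at $\hat w$ with honest bids.

Step 1: $F$ is submodular. Given $w$ and $w'$, let $b$ give value $w_t$ to half of the users of type $t$ and $w_t'$ to the other half. Let $S=\{i:b_i\le w_{t_i}\}$ and $S'=\{i:b_i\le w'_{t_i}\}$. By \eqref{eq:sat}, the values of $X\mapsto\Wb(b_X)$ at $S$, $S'$, $S\cup S'$ and $S\cap S'$ are $F(w)$, $F(w')$, $F(w\vee w')$ and $F(w\wedge w')$. Now apply Lemma \ref{lem:limit}.

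Step 2: a lower bound. Rounding a load down to multiples of $\eps$ loses value at most $\eps\|w\|_1\le\eps h_P(w)/\ell_0$. Hence $F\ge\rho(1-\eps/\ell_0)h_P$.

Step 3: an upper bound. By \eqref{eq:B2} and \eqref{eq:sat}, every $U_i(r\hat w)$ is zero, so $\mu(r\hat w)=W(r\hat w)$. Some block therefore has expected revenue at least $W(r\hat w)$. Along a sequence $r\to\infty$, its set $S$ of users is constant. The same block is available at $r\hat w_S$, so MIC gives
\[
W(r\hat w_S)\ge\mu(r\hat w_S)\ge W(r\hat w).
\]
Since $S$ forms a block, $\eps\|\hat w_S\|_1\le h_P(w)$. Now \eqref{eq:rev} at $\hat w_S$ gives $F(w)\le\gamma(h_P(w)-F(w))$.

Thus $\frac{1+\gamma}\gamma F$ satisfies \eqref{eq:sandwich} with $\alpha=\frac{1+\gamma}{\gamma}\rho(1-\eps/\ell_0)$.
\end{proof}

\section{Averaged Vickrey auction}\label{sc4}

\begin{theorem}\label{thm:main}
Fix a capacity region $P$ and $\gamma\in(0,1]$. For any choice of $c=c(B)$ with $\ell_1B\le c\le\infty$,
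\[
\lim_{B\to\infty}\rho_c(P,B)=\frac{\gamma}{1+\gamma}\,\sigma(P).
\]
The limit is approached by mechanisms that are UIC, MIC and $\infty$-SCP, and that burn nothing.
\end{theorem}

The mechanism averages Vickrey auctions over a random capacity. Roughly, it uses the region $uQ$, where $Q$ is submodular and $u\in[0,1]$ has density $\gamma u^{\gamma-1}$. With this density, the revenue gained from an overbid balances its penalty. The mean of $u$ is $\gamma/(1+\gamma)$. We first describe the part of the construction that is shared with Section \ref{sc5}.

\subsection{The auction}

Fix a capacity region $Q$. For any finite list of bids and $\omega=(u,a)\in\R_+\times\R_+^n$, let
\begin{equation}\label{eq:primal}
V_\omega(b)=\max\Big\{b\cdot x:\ 0\le x\le s,\ y\in Q,\ \sum_{i:t_i=t}x_i\le uy_t+a_t\text{ for all }t\Big\}.
\end{equation}
By the minimax theorem,
\begin{equation}\label{eq:dual}
V_\omega(b)=\min_{\lambda\in\R_+^n}L_\omega(\lambda;b),\qquad
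L_\omega(\lambda;b)=uh_Q(\lambda)+a\cdot\lambda+\sum_is_i(b_i-\lambda_{t_i})^+.
\end{equation}
The minimum is attained in $[0,\max_ib_i]^n$. We write $\omega+ze_t$ for the result of adding $z$ to $a_t$. We need five facts.
\begin{enumerate}[label=(V\arabic*),itemsep=3pt]
\item $V_\omega(b)$ is convex in $b$, with slope in $[0,s_i]$ in $b_i$. It is concave and Lipschitz in $\omega$. It does not change when a bid of price zero is added, or when a bid is split into pieces at its original price.
\item Optimal solutions satisfy complementary slackness. That is, $x_i=s_i$ if $b_i>\lambda_{t_i}$, and $x_i=0$ if $b_i<\lambda_{t_i}$. The constraint for $t$ is tight if $\lambda_t>0$, and $\lambda\cdot y=h_Q(\lambda)$ if $u>0$.
\item For almost every $\omega$, $V_\omega(b)$ is differentiable in $\omega$. The minimizer $\lambda$ is then unique, and $\nabla_\omega V_\omega=(h_Q(\lambda),\lambda)$.
\item If $Q$ is submodular, then $V_\omega$ is submodular in $b$, and $\lambda$, where unique, is nondecreasing in $b$. For every $Q$, $V_\omega$ is submodular in the prices of the bids of any one type.
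\item $V_\omega(b_{-i})=\min\{V_\omega(b),\ V_{\omega+s_ie_{t_i}}(b)-s_ib_i\}$.
\end{enumerate}
The first three are standard consequences of \eqref{eq:primal} and \eqref{eq:dual}.

Fact (V4) is the argument of Topkis \cite{Top78}. If $Q$ is submodular, then $L_\omega$ is jointly submodular in $(\lambda,b)$. Evaluating it at the join and meet of two optimal pairs gives both claims. For a single type $t$, first minimize over the other coordinates of $\lambda$, and note that every function of $\lambda_t$ alone is submodular.

For (V5), the two terms are the minima of $L_\omega(\cdot\,;b_{-i})$ plus $s_i(b_i-\lambda_{t_i})^+$ and plus $s_i(\lambda_{t_i}-b_i)^+$, respectively. At every $\lambda$, one of these two additions vanishes.

Fix $\delta\in(0,1/4)$. A \emph{potential} $W$ is a mixture of the functions $V_\omega$ with nonnegative weights of total mass at most $1-\delta$. Let $x=x(b)$ be the same mixture of the optimal vectors $x$ of least norm. Then
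\begin{equation}\label{eq:x}
0\le x\le(1-\delta)s,\qquad x\cdot b=W(b),\qquad x\cdot b'\le W(b')\quad\text{for all }b'\ge0.
\end{equation}
Define
\[
U_i(b)=W(b)-W(b_{-i}),\qquad \Pi(b)=W(b)-\sum_iU_i(b).
\]
By \eqref{eq:x}, $0\le U_i\le x_ib_i$, so $\Pi\ge0$. Let $\mu$ be a function on lists, unaffected by bids of price zero, with $0\le\mu\le\Pi$. A sublist $S$ is \emph{sufficient} if it is a block and
\[
W(b_S)=W(b),\qquad \mu(b_S)=\mu(b),\qquad W(b_{S\setminus i})=W(b_{-i})\quad\text{for all }i\in S.
\]

\begin{definition}[Averaged Vickrey auction]
The mechanism $\mathtt{AV}(W,\mu)$ has the following rules, with $x$, $U_i$, $\Pi$ and $\mu$ computed on the block.
\begin{itemize}[itemsep=3pt]
\item Inclusion: include a sufficient sublist of the submitted bids.
\item Confirmation: confirm bid $i$ with probability $x_i/s_i$.
\item Payment: a confirmed bid $i$ pays $s_i(b_i-U_i/x_i)$.
\item Revenue: the miner gets the fraction $\mu/\Pi$ of the payments, or zero if $\Pi=0$.
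\end{itemize}
\end{definition}

We check in each construction that sufficient sublists exist. The expected total payment is $\Pi$. Under honest play, the confirmed value is $W(b)$, the revenue is $\mu(b)$, and user $i$ gets $U_i(b)$. By sufficiency, all three may be computed on the whole list.

We describe a deviation as follows. Let $G$ be the real pieces of the deviating users, where any unsubmitted remainder is a piece of price zero. Let $\Phi$ be the fake bids, and $O$ the outsiders' bids. Let $v$ equal the true values on $G$, zero on $\Phi$, and the submitted prices on $O$.

If the miner deviates, condition on the block it forms, and let $b$ be the submitted prices with excluded bids set to zero. The vector $x$, extended by zeros, satisfies \eqref{eq:x}. The joint utility is at most
\begin{equation}\label{eq:dev}
\mu(b)+\sum_{i\in G\cup\Phi}\big[U_i(b)+x_i(v_i-b_i)-\gamma(s_i-x_i)(b_i-v_i)^+\big].
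\end{equation}
If one user deviates alone, let $b$ be the submitted prices. By sufficiency, \eqref{eq:x} holds again, and the user's utility is \eqref{eq:dev} without the term $\mu(b)$.

\subsection{Resisting all coalitions}

Let $Q$ be submodular with $\alpha P\subset Q\subset P$. Put $u_0=(\delta/2)^{1/\gamma}$. Let $\zeta$ be a smooth function that rises from $0$ to $1$ on $[u_0/2,u_0]$, equals $1$ up to $1-3\delta$, falls to $0$ on $[1-3\delta,1-2\delta]$, and vanishes elsewhere. Let $\chi$ be a smooth probability density with compact support in $(0,\delta\ell_0)^n$. Set
\[
g(u)=(1-\delta)\gamma u^{\gamma-1}\zeta(u),\qquad \psi(u,a)=g(u)u^{-n}\chi(a/u).
\]
Then $\dv(\omega\psi)=(ug)'\,u^{-n}\chi(a/u)$, and $(ug)'=\gamma g+(1-\delta)\gamma u^\gamma\zeta'$. Hence
\begin{equation}\label{eq:psi}
\int\psi\le1-\delta,\qquad \int\big(\dv(\omega\psi)-\gamma\psi\big)^+\le\frac{\gamma\delta}2,\qquad
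\lim_{\delta\to0}\int u\psi=\frac\gamma{1+\gamma}.
\end{equation}
We take $W=\int\psi V_\omega\,d\omega$ and $\mu=\Pi$, and assume $2\eps\le\delta\ell_0$. From now on, $C$ denotes constants that may depend on the fixed data, but not on $B$, $c$ or the list of bids.

\begin{lemma}[Inclusion]
Every list has a sufficient sublist.
\end{lemma}

\begin{proof}
Let $\omega^*=(1-2\delta,(\delta\ell_0+\eps)\one)$. Take an optimal solution at $\omega^*$ that serves each type in decreasing order of price. At most one bid of each type is then partly served. Its support $S$ has load at most $(1-2\delta)y+2\delta\ell_0\one\in P$, so $S$ is a block.

Let $\lambda^*$ minimize $L_{\omega^*}(\cdot\,;b)$. By (V2), every $j\notin S$ has $b_j\le\lambda^*_{t_j}$. Since $V_{\omega^*}(b_S)=V_{\omega^*}(b)$, the vector $\lambda^*$ also minimizes $L^*=L_{\omega^*}(\cdot\,;b_S)$.

Fix $\omega$ in the support of $\psi$ and $i\in S$, and let $\lambda$ minimize $L=L_\omega(\cdot\,;b_{S\setminus i})$. The difference $L^*-L$ is nondecreasing, because $u^*\ge u$ and $a_t^*-a_t\ge\eps\ge s_i$. By submodularity,
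\[
L(\lambda\vee\lambda^*)-L(\lambda)\le L(\lambda^*)-L(\lambda\wedge\lambda^*)\le L^*(\lambda^*)-L^*(\lambda\wedge\lambda^*)\le0.
\]
So $\lambda\vee\lambda^*$ minimizes $L$, and the bids outside $S$ contribute nothing at this point. Hence $V_\omega(b_{-i})=V_\omega(b_{S\setminus i})$. The same argument applies with no bid removed.
\end{proof}

\begin{lemma}[Revenue from an overbid]\label{lem:over}
For all large $B$, and on every list, if $b'=b+he_k$ with $h\ge0$, then
\[
\Pi(b')-\Pi(b)\le\gamma\big[s_kh-W(b')+W(b)\big].
\]
\end{lemma}

\begin{proof}
Step 1: a formula for $U_i$. Let $t=t_i$, and regard $V_\omega(b)$ as a function $V(z)$ of $z=a_t$ alone. By \eqref{eq:dual},
\[
V(z)=\min_{p\ge0}\{zp+f(p)+s_i(b_i-p)^+\}
\]
for a convex function $f$. The objective has a kink of size at least $s_i$ at $b_i$. So two values of $z$ whose minimizers lie strictly on opposite sides of $b_i$ differ by at least $s_i$. Thus $b_i-V'$ does not take both signs on $(z,z+s_i)$, and (V5) gives
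\[
V_\omega(b)-V_\omega(b_{-i})=\Big(\int_0^{s_i}(b_i-V'(z+r))\,dr\Big)^+=\int_0^{s_i}(b_i-V'(z+r))^+\,dr.
\]
Put $m_i(\omega)=(b_i-\lambda_{t_i}(\omega))^+$. Integrating against $\psi$ and using (V3), we get
\[
U_i=\int(s_i\psi+\psi_i)\,m_i\,d\omega,\qquad
\psi_i(\omega)=\int_0^{s_i}\big[\psi(\omega-re_t)-\psi(\omega)\big]\,dr.
\]
Here $|\psi_i|\le C\eps s_i$, and $\psi_i$ vanishes outside the box $K=(0,1)\times(0,\ell_0)^n$.

Step 2: a formula for $\Pi$. By (V3), $V_\omega-\sum_is_im_i=\omega\cdot\nabla_\omega V_\omega$ almost everywhere. Integration by parts gives
\begin{equation}\label{eq:Pi}
\Pi=-\int\dv(\omega\psi)V_\omega\,d\omega-\sum_i\int\psi_im_i\,d\omega.
\end{equation}

Step 3: the first term. Let $D_\omega=s_kh-V_\omega(b')+V_\omega(b)\in[0,s_kh]$. Since $\int\dv(\omega\psi)=0$, the first term of \eqref{eq:Pi} changes by $\int\dv(\omega\psi)D_\omega$. By \eqref{eq:psi}, this is at most
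\[
\gamma\int\psi D_\omega+\frac{\gamma\delta}2s_kh\le\gamma\big[s_kh-W(b')+W(b)\big]-\frac{\gamma\delta}2s_kh.
\]

Step 4: the second term. Use primes for quantities at $b'$. By (V4), $\lambda'\ge\lambda$ almost everywhere, so
\[
|m_i'-m_i|\le h\,1_{\{i=k\}}+(\lambda'_{t_i}-\lambda_{t_i})1_{\{b_i>\lambda_{t_i}\}}.
\]
The bids with $b_i>\lambda_{t_i}$ are fully served, so their total size is at most $C$ on $K$. Also $\lambda_t'-\lambda_t=-\partial D_\omega/\partial a_t$, and its integral over $K$ is at most $Cs_kh$. Hence the second term changes by at most $C\eps s_kh$. It remains to take $C\eps\le\gamma\delta/2$.
\end{proof}

\begin{lemma}[UIC, MIC and $\infty$-SCP]
For all large $B$, $\mathtt{AV}(W,\Pi)$ has all three properties.
\end{lemma}

\begin{proof}
Write $X=G\cup\Phi$. For a single user, submodularity gives $\sum_{i\in X}U_i(b)\le W(b)-W(b_{-X})$, and \eqref{eq:x} gives $x\cdot(v-b)\le W(v)-W(b)$. The utility is therefore at most $W(v)-W(v_{-X})$. By (V1), this is the honest utility, which proves UIC.

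Now let the miner deviate with any number of users, possibly none. Put
\[
Z=\sum_{j\in O}U_j,\qquad H=\Pi+\sum_{i\in X}U_i=W-Z.
\]
By (V1), the honest joint utility is $H(v)$. By submodularity, each $U_j$ is nonincreasing in the other prices. Moreover, $W-U_j$ does not depend on $b_j$. So $H$ is nondecreasing in the outsiders' prices, and we may lower $v$ to agree with $b$ on $O$.

Let $w=b\wedge v$. Raising the price of $k\in X$ lowers $Z$ by no more than it lowers $\sum_{j\ne k}U_j$, and the latter amount is the increase of $\Pi$. Pass from $w$ to $b$ one coordinate at a time. Lemma \ref{lem:over} gives
\[
Z(v)-Z(b)\le Z(w)-Z(b)\le\gamma\big[s\cdot(b-w)-W(b)+W(w)\big].
\]
Define $E(b')=W(b')-x\cdot b'$. The bound \eqref{eq:dev} equals $x\cdot v-Z(b)-\gamma(s-x)\cdot(b-w)$. By the last display, it is at most
\[
H(v)-E(v)+\gamma E(w).
\]
The function $E$ is submodular and nonnegative, and $E(b)=0$. Therefore $E(v)\ge E(w)+E(b\vee v)\ge\gamma E(w)$, and the deviation earns at most $H(v)$.
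\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Serving the fraction $u\alpha$ of each bid in an optimal block is feasible in \eqref{eq:primal}. So the efficiency is at least $\alpha\int u\psi$. Let $B\to\infty$, then $\delta\to0$, and then $\alpha\uparrow\sigma(P)$. Theorem \ref{thm:barrier} gives the matching upper bound.
\end{proof}

\section{Averaged Vickrey auction with burning}\label{sc5}

Both factors in Theorem \ref{thm:main} disappear when coalitions are small.

\begin{theorem}\label{thm:small}
Fix a capacity region $P$, $\gamma\in(0,1]$ and $\delta\in(0,1/4)$. There is $c_0>0$, depending on these, such that
\[
\rho_c(P,B)\ge(1-2\delta)^2\qquad\text{whenever }1\le c\le c_0B.
\]
In particular, $\rho_c(P,B)\to1$ if $c=o(B)$.
\end{theorem}

We run a Vickrey auction on almost the whole region, with slightly random capacities. One bid then has little effect on the utility of $c$ users, and a small reward to the miner offsets that effect. The main auction may collect no fees, so the reward is funded by a second auction of low capacity and low weight.

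Let $\|y\|_P=\inf\{r>0:y\in rP\}$, let $|y|$ be the Euclidean norm, and set
\[
Q=\{y\ge0:\ \|y\|_P+\delta|y|^2/\ell_1^2\le1-\delta\}.
\]
Then $(1-2\delta)P\subset Q\subset(1-\delta)P$. There is $m>0$ such that, if $\lambda\ge0$ and $y$ maximizes $\lambda\cdot y$ on $Q$, then
\begin{equation}\label{eq:strong}
\lambda\cdot(y-y')\ge m\|\lambda\|_1|y-y'|^2\qquad\text{for all }y'\in Q.
\end{equation}
Indeed, the defining inequality has slack at least $\delta|y-y'|^2/(4\ell_1^2)$ at $(y+y')/2$, and its left side is Lipschitz on bounded sets. So $(y+y')/2+\frac m2|y-y'|^2\one\in Q$ for a small constant $m$, and \eqref{eq:strong} follows from the optimality of $y$.

Choose $\kappa>0$ so that $\eta=\sqrt{6\kappa/m}$ satisfies $\eta+7\kappa\le\delta\ell_0$. Assume $c\eps\le\kappa/12$. In this section, $\chi$ is a smooth probability density supported in $[3\kappa,4\kappa]^n$, with Lipschitz constant $C_0$, and $K=[2\kappa,5\kappa]^n$. Write $V_a$ for $V_{(1,a)}$.

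For each type, lay the bids end to end on $[0,\infty)$ in decreasing order of price. Bid $k$ occupies an interval $I_k$ of length $s_k$. Let $q_t(z)$ be the price at position $z$, and zero beyond the last bid. Put
\[
\Gamma(z)=\sum_t\int_0^zq_t=V_{(0,z\one)},\qquad
W^1=\int\chi V_a\,da,\qquad W^0=\frac1\kappa\int_0^\kappa\Gamma(z)\,dz.
\]
Superscripts on $U_i$ and $\Pi$ refer to these two functions. Define also
\[
M=\int_K\big(V_a-\Gamma(\kappa)\big)\,da,\qquad N=\Gamma(2\kappa/3)-\Gamma(\kappa/3).
\]
For $a\in K$, the choice $\lambda_t=q_t(\kappa)$ in \eqref{eq:dual} gives
\[
0\le V_a-\Gamma(\kappa)\le C\sum_tq_t(\kappa)\le 3CN/\kappa.
\]
So $0\le M\le C_1N$ for a constant $C_1$. With $\beta=\gamma\delta/4$ and $\theta=C_0c\eps$, we take
\begin{equation}\label{eq:small}
W=(1-2\delta)W^1+\beta W^0,\qquad \mu=\beta\Pi^0+\theta(M-C_1N).
\end{equation}
Then $W$ is a potential, and $\mu\le\beta\Pi^0\le\Pi$. We show $\mu\ge0$ in Lemma \ref{lem:slopes}.

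\begin{lemma}[Inclusion]
Every list has a sufficient sublist.
\end{lemma}

\begin{proof}
Let $y^0$ and $\lambda^0$ be primal and dual optimal at $a=0$. Let $S$ contain, for each type $t$, the bids whose intervals start before $y_t^0+\eta+6\kappa$. Its load is at most $y^0+\delta\ell_0\one\in P$. It determines $\Gamma(z)$ for $z\le\kappa$, even after one bid is removed. It remains to show that for $a\in K$, with at most one bid removed, the problem $V_a$ has an optimal solution supported in $S$.

If $\lambda^0=0$, then by (V2) every bid of positive price is in $S$, and we are done. Otherwise, let $y$ and $\lambda$ be optimal for the new problem. Let $D_t(p)$ and $\overline D_t(p)$ be the total size, in the full list, of the bids of type $t$ with price $>p$ and $\ge p$. By (V2),
\begin{align*}
\lambda_t>\lambda_t^0&\ \Longrightarrow\ y_t\le\overline D_t(\lambda_t)\le D_t(\lambda_t^0)\le y_t^0,\\
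\lambda_t<\lambda_t^0&\ \Longrightarrow\ y_t^0\le\overline D_t(\lambda_t^0)\le D_t(\lambda_t)\le y_t+a_t+\eps\le y_t+6\kappa.
\end{align*}
Together with \eqref{eq:strong}, this gives
\[
m\|\lambda^0\|_1|y-y^0|^2\le(\lambda-\lambda^0)\cdot(y-y^0)\le6\kappa\|\lambda^0\|_1.
\]
So $|y-y^0|\le\eta$. If each type is served in order, the solution uses only bids that start before $y_t+a_t+\eps\le y_t^0+\eta+6\kappa$. These are in $S$.
\end{proof}

The functions in \eqref{eq:small} are Lipschitz in each price. Write $\partial_k$ for the derivative in $b_k$.

\begin{lemma}[Slopes]\label{lem:slopes}
Let $c\eps$ be small enough. Fix a list, a bid $k$, all prices except $b_k$, and a set $G$ of bids of total size at most $c\eps$. For almost every $b_k$,
\begin{gather}
|\partial_kU_i|\le Cs_is_k\qquad(i\ne k),\label{eq:S1}\\
0\le\partial_k\mu+\sum_{i\in G\setminus k}\partial_kU_i\le\gamma\delta s_k.\label{eq:S2}
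\end{gather}
Moreover, $\mu\ge0$.
\end{lemma}

\begin{proof}
We may assume that $b_k$ is positive and differs from the other prices. By convexity and Fubini's theorem, we may also assume that $\xi(a)=\partial_kV_a(b)\in[0,s_k]$ exists for almost every $a$.

Step 1: the main auction. Fix $i\ne k$ and let $t=t_i$. Set $\tau(a)=a+s_ie_t$ if the second term in (V5) is strictly smaller than the first, and $\tau(a)=a$ otherwise. By concavity, the second term minus the first is nonincreasing in $a_t$. So $\tau$ is injective, and it is a translation on each of two pieces.

As a function of $b_k$, the convex function $V_a(b_{-i})$ lies below the selected term of (V5), and touches it at the given price. Hence $\partial_kV_a(b_{-i})=\xi(\tau(a))$ for almost every $a$. It follows that
\[
\partial_kU_i^1=\int(\chi-\tilde\chi)\,\xi\,da,
\]
where $\tilde\chi$ is the image of the density $\chi$ under $\tau$. Both densities are supported in $K$, and $\tilde\chi\le\chi+C_0s_i$. Since they have equal mass, $\|\chi-\tilde\chi\|_1\le2C_0s_i|K|$. Thus
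\[
|\partial_kU_i^1|\le Cs_is_k,\qquad \partial_kU_i^1\ge-C_0s_i\int_K\xi.
\]

Note that $\partial_k\Gamma(z)=|I_k\cap[0,z]|$. There are two cases.
\begin{itemize}[itemsep=3pt]
\item If $I_k$ starts before $\kappa$, then $I_k\subset[0,2\kappa]$. For $a\in K$ some optimal solution serves $k$ fully, so $\xi=s_k$ on $K$. Hence $\partial_kU_i^1=0$ and $\partial_kM\ge0$.
\item Otherwise $\partial_k\Gamma(\kappa)=0$, and $\partial_kM=\int_K\xi$.
\end{itemize}
In both cases $0\le\partial_kM\le|K|s_k$ and $\partial_kU_i^1\ge-C_0s_i\partial_kM$. By the choice of $\theta$,
\begin{equation}\label{eq:part1}
\theta\,\partial_kM+(1-2\delta)\sum_{i\in G\setminus k}\partial_kU_i^1\ge0.
\end{equation}

Step 2: the second auction. Let $\varphi(z)=(1-z/\kappa)^+$, so that $\partial_kW^0=\int_{I_k}\varphi$. For $i\ne k$, put $f_i=-\partial_kU_i^0$. If $i$ has the type of $k$ and precedes it, then
\[
f_i=\int_{I_k}\big[\varphi(z-s_i)-\varphi(z)\big]\,dz\in[0,s_is_k/\kappa].
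\]
Otherwise $f_i=0$. This completes the proof of \eqref{eq:S1}. Every $f_i$ vanishes if $I_k$ starts after $\kappa+\eps$, so $\partial_k\Pi^0=\sum_{i\ne k}f_i\le2s_k$.

We have $0\le\partial_kN\le s_k$. If $\partial_kN>0$, then $I_k\subset[\kappa/4,\kappa]$. In that case $f_i=s_is_k/\kappa$ for each predecessor $i$, and the predecessors outside $G$ have total size at least $\kappa/6$. So in all cases
\begin{equation}\label{eq:part0}
\partial_k\Pi^0+\sum_{i\in G\setminus k}\partial_kU_i^0=\sum_{i\notin G\cup\{k\}}f_i\ge\tfrac16\,\partial_kN.
\end{equation}

Step 3: conclusion. For small $c\eps$ we have $\theta C_1\le\beta/6$. Adding $\beta$ times \eqref{eq:part0} to \eqref{eq:part1} then gives the lower bound in \eqref{eq:S2}. The middle expression in \eqref{eq:S2} is at most $(2\beta+Cc\eps)s_k$, which is at most $\gamma\delta s_k$ for small $c\eps$. Finally, the case $G=\emptyset$ shows that $\mu$ is nondecreasing, and $\mu(0)=0$.
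\end{proof}

\begin{lemma}[UIC, MIC and $c$-SCP]
If $c\eps$ is small enough, then $\mathtt{AV}(W,\mu)$ has all three properties.
\end{lemma}

\begin{proof}
Let $b^G$ be $b$ with the prices on $G$ replaced by the true values. By \eqref{eq:x}, we have $\sum_{i\in G}x_i(v_i-b_i)\le W(b^G)-W(b)$ and $s_i-x_i\ge\delta s_i$. For a fake bid, $U_i-x_ib_i\le0$. So \eqref{eq:dev} is at most
\[
J(b)=\mu(b)+\sum_{i\in G}U_i(b)+W(b^G)-W(b)-\gamma\delta\sum_{k\in G\cup\Phi}s_k(b_k-v_k)^+.
\]

Case 1: the miner deviates with at most $c$ users, possibly none. For $k\in G$, neither $W(b^G)$ nor $U_k(b)-W(b)$ depends on $b_k$. By \eqref{eq:S2}, $J$ is nondecreasing in $b_k$ below $v_k$ and nonincreasing above it. So we may set $b=v$ on $G$. Then $b^G=b$, and \eqref{eq:S2} shows that $J$ is nonincreasing in the fake prices and nondecreasing in the outsiders' prices. Therefore
\[
J(b)\le J(v)=\Big[\beta\Big(W^0-\sum_{j\in O}U_j^0\Big)+\theta(M-C_1N)+(1-2\delta)\sum_{i\in G}U_i^1\Big](v).
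\]
Now rejoin the pieces of each user. By (V1), only the last sum changes. By (V4) for a single type, it does not decrease. So $J(v)$ is at most the honest joint utility.

Case 2: one user deviates. All pieces have the same type, so (V4) gives $\sum_{i\in G}U_i(b)\le W(b)-W(b_{-G})$. The utility is thus at most
\[
W(b^G)-W(b_{-G})-\gamma\delta\sum_{k\in\Phi}s_kb_k.
\]
The first difference is the utility of the honest, unsplit bid in the presence of the fake bids. By \eqref{eq:S1}, its slope in a fake price $b_k$ is at most $C\eps s_k\le\gamma\delta s_k$. So the bound is largest when all fake prices are zero, and it then equals the honest utility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
The three lemmas hold once $c/B$ is at most some $c_0>0$. Since $Q\supset(1-2\delta)P$, we have $V_a\ge(1-2\delta)\OPT$. Hence $W\ge(1-2\delta)^2\OPT$.
\end{proof}

\section{Blocks with many resources}\label{sc6}

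Let $\sigma_d$ be the infimum of $\sigma(P)$ over all regions \eqref{eq:P} with $d$ resources and any finite number of types. Logarithms are natural.

\begin{theorem}\label{thm:d}
For all $d\ge2$, $\sigma_d\ge\dfrac{\log d}{16\,d}$. As $d\to\infty$, $\sigma_d\le(48+o(1))\dfrac{\log d}{d}$.
\end{theorem}

By Theorem \ref{thm:main}, the limiting efficiency against large coalitions therefore has order $\gamma(\log d)/d$ for the worst $P$. For comparison, a single gas corresponds to the simplex $\{y\ge0:\sum_ty_t\|A_t\|_\infty\le1\}$. This region is submodular and lies between $P/d$ and $P$. The extra logarithm comes from dividing the resources into random shares, each with its own gas.

\begin{proof}
\emph{Lower bound.} Let $Z_j=1+E_j$ for $j\le d$, where the $E_j$ are independent exponential variables of mean $1$. Define
\[
F(w)=\tfrac12\,\E\max_t\Big(w_t\min_{j:A_{tj}>0}\frac{Z_j}{A_{tj}}\Big).
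\]
This is a mixture of weighted maxima, so it has the four properties required in \eqref{eq:sandwich}. The maximum is the value of a load that consumes at most $Z$. Half the mean of this load lies in $P$, because $\E Z=2\cdot\one$. Hence $F\le h_P$.

Fix $w\ne0$, scaled so that $h_P(w)=d$, and let $y$ be an optimal load. Call $t$ \emph{good} if $\|A_t\|_1\le2w_t$. Since $\sum_ty_t\|A_t\|_1\le d$, the good types carry value at least $d/2$. Let $\nu$ be the distribution on good types proportional to $w_ty_t$. For every $j$, the $\nu$-mean of $A_{tj}/w_t$ is at most $2/d$.

Put $L=\frac14\log d$ and $z_{tj}=(LA_{tj}/w_t-1)^+$. For good $t$, the vector $z_t$ has at most $2L$ nonzero entries, and $\|z_t\|_1\le2L$. By Markov's inequality, a given entry is nonzero with $\nu$-probability at most $2L/d$. So two independent draws from $\nu$ have overlapping supports with probability at most $4L^2/d$.

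Let $\mathcal A_t$ be the event that $E_j\ge z_{tj}$ for all $j$. On this event, the maximum in the definition of $F$ is at least $L$. The ratio
\[
\frac{\mathbb P(\mathcal A_t\cap\mathcal A_{t'})}{\mathbb P(\mathcal A_t)\mathbb P(\mathcal A_{t'})}=\exp\|z_t\wedge z_{t'}\|_1
\]
equals $1$ for disjoint supports, and is always at most $e^{2L}=\sqrt d$. Thus $Y=\sum_t\nu(t)1_{\mathcal A_t}/\mathbb P(\mathcal A_t)$ satisfies
\[
\E Y=1,\qquad \E Y^2\le1+\frac{(\log d)^2}{4\sqrt d}\le2.
\]
By the Cauchy--Schwarz inequality, $\mathbb P(Y>0)\ge1/2$. Hence $F(w)\ge L/4=\frac{\log d}{16d}\,h_P(w)$.

\smallskip
\emph{Upper bound.} For large $d$, let $k=\lceil8\log d\rceil$ and $m=\lfloor d/k\rfloor-1$. Use the resources $(l,j)$ with $1\le l\le k$ and $0\le j\le m$, leaving any others idle. The types are the words $t\in\{0,\dots,m\}^k$. Type $t$ consumes one unit of each resource $(l,t_l)$.

Let $F$ be a nondecreasing submodular function satisfying \eqref{eq:sandwich}. Permuting the symbols separately in each position preserves $P$. By averaging, we may assume that it preserves $F$. For a set $X$ of types, write $f(X)=F(1_X)$ and $f(t\mid X)=f(X\cup\{t\})-f(X)$.

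For $1\le j\le m$, consider the cube $T_j=\{0,j\}^k$ and its corner $g_j=(j,\dots,j)$. Let $H_j$ be the words of $T_j$ at Hamming distance at least $k/4$ from $g_j$. Every type in $T_j$ uses the resource $(1,0)$ or $(1,j)$, so $f(T_j)\le2$.

By Hoeffding's inequality, $|T_j\setminus H_j|\le e^{-k/8}2^k$. A greedy choice therefore gives at least $e^{k/8}\ge d$ words of $T_j$ at mutual distance at least $k/4$. Add these words one at a time. For each of them, a symmetry of the cube maps it to $g_j$ and maps its predecessors into $H_j$. By submodularity, each word raises $f$ by at least $f(g_j\mid H_j)$. Hence $f(g_j\mid H_j)\le2/d$.

Every type in $H=\bigcup_jH_j$ uses at least $k/4$ of the $k$ resources $(l,0)$, so $f(H)\le4$. The types $g_1,\dots,g_m$ use disjoint resources. Therefore
\[
\alpha m\le f(\{g_1,\dots,g_m\})\le f(H)+\sum_{j=1}^mf(g_j\mid H_j)\le6.
\]
So $\sigma(P)\le6/m=(48+o(1))(\log d)/d$.
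\end{proof}

\section{Conclusions}\label{sc7}

Under the strict $\gamma$-utility, and for large blocks, the cost of exact incentive compatibility depends sharply on the size of the coalitions. Against $o(B)$ colluding users it vanishes for every capacity region. Against coalitions that can fill a block, the best efficiency is $\gamma/(1+\gamma)$ times the quality of the best submodular approximation of the region.

Several questions remain. We do not know the limit when $c/B$ tends to a constant strictly between $0$ and $\ell_1$. Theorem \ref{thm:barrier} scales the values to infinity, so a known bounded range of values may allow more. The block sizes needed by our mechanisms depend on $P$, and we have not studied the cost of computing the rules on chain. Finally, users who can rewrite a transaction into other types are outside our model.

\end{document}
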